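\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Integer Sobolev Exponent of Proximal Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We determine how regular a proximal mapping is when it is not Lipschitz continuous. For every proper, lsc, prox-bounded function on $\RR^n$ and almost every parameter, the proximal mapping is either locally Lipschitz on a given open set, or there is an integer $d\le n$ such that it belongs to $W^{1,p}_{\loc}$ there exactly when $p<d$. This integer is the codimension of the set of multivalued points, and it can be read off from the topology of the values. Almost every multiple value is a round $(d-1)$-sphere. The points where the quadratic growth modulus is below $t$ have volume asymptotic to an explicit multiple of $t^d$. As applications, we characterize the absence of spurious local minimizers in proximal subproblems by weak differentiability, and we identify the first-order condition under which a Lipschitz proximal mapping does imply prox-regularity.
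\end{abstract}

\section{Introduction}
The stability theory of nonconvex optimization depends heavily on knowing how proximal points react to a change of the data; see \cite{PR}, \cite{PRT} and \cite[Chapter 13]{RW}. We recall the objects involved.

\begin{definition} (proximal mappings and growth moduli).
Let $f:\RR^n\to\overline\RR$ be proper and lsc, and let $\lambda>0$. The Moreau envelope $e_\lambda f(z)$ and the set $P_\lambda f(z)$ are the optimal value and the solution set of the subproblem
\begin{equation}\label{e:sub}
\min_y\ f(y)+\frac1{2\lambda}\|y-z\|^2 .
\end{equation}
The \emph{growth modulus} $\gamma_\lambda(z)$ is the supremum of all $t\ge0$ for which some $x\in P_\lambda f(z)$ satisfies
\[
f(y)+\frac1{2\lambda}\|y-z\|^2\ge e_\lambda f(z)+\frac t{2\lambda}\|y-x\|^2\quad\text{for all }y .
\]
We write $\Sigma_\lambda$ for the set of points where $P_\lambda f$ is multivalued.
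\end{definition}

The best case is described by a theorem of Poliquin and Rockafellar.

\begin{fact}\label{f:PR} \cite[Theorem 4.4]{PR}, \cite[Proposition 13.37]{RW}.
If $f$ is prox-bounded and prox-regular at $\bar x$ for $0$, then for all small $\lambda>0$ the mapping $P_\lambda f$ is single-valued and Lipschitz near $\bar x$, and $P_\lambda f(\bar x)=\{\bar x\}$.
\end{fact}

Jasper and Wang \cite{JW} recently examined the function offered in \cite[page 618]{RW} as a counterexample to the converse. They proved that a separation of the graph of $P_\lambda f$ forces a multivalued point, deduced that the example fails, and gave one that works. Their argument raises two questions. What exactly does the topology of $P_\lambda f$ say about its regularity? And what must be added to the conclusion of Fact~\ref{f:PR} to recover prox-regularity?

Our main result, Theorem~\ref{t:main}, answers the first question with no structural assumption on $f$. Fix $\lambda$ outside a null set that depends only on $f$. Let $U$ be an open set that meets $\Sigma_\lambda$, and let $d$ be the least affine dimension of $P_\lambda f(z)$ for $z\in\Sigma_\lambda\cap U$. Then
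\[
P_\lambda f\in W^{1,p}_{\loc}(U)\iff p<d .
\]
So the critical exponent is an integer, and regularity improves by itself: $W^{1,m}$ implies $W^{1,p}$ for all $p<m+1$. The number $d-1$ is the lowest degree in which some value has nonzero reduced cohomology. The set $\Sigma_\lambda\cap U$ has dimension $n-d$, almost every value on it is a round $(d-1)$-sphere of some radius $\rho(z)$, and
\begin{equation}\label{e:law}
\lim_{t\downarrow0}\ \frac1{t^d}\int_{\{\gamma_\lambda<t\}}\eta\,dz
=\omega_d\int_{\Sigma_\lambda}\eta\,\rho^d\,d\HH^{n-d}
\qquad\text{for all }\eta\in C_c(U).
\end{equation}
The gaps found in \cite{JW} are the case $d=1$. Truncated singular value decomposition has $d=2$ for real matrices and $d=3$ for complex ones. Theorem~\ref{t:bound} adds a sharp nonasymptotic bound whose Gaussian form has no factor depending on $n$. Theorem~\ref{t:converse} answers the second question. It shows in particular that the converse of Fact~\ref{f:PR} is true for all amenable and all lower-$\mathcal C^1$ functions.

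Earlier results concern special cases of this picture. Single-valuedness characterizes prox-regular sets \cite{PRT} and strict convexity of $\lambda f+\frac12\|\cdot\|^2$ \cite{Wang}. Projections with connected or acyclic values are classical in approximation theory \cite{Vlasov}, and the related two-piece and tautness properties are classical in geometry \cite{Banchoff}, \cite{Kuiper}. Since $e_\lambda f$ solves a Hamilton--Jacobi equation, the SBV theorem \cite{AD}, \cite{BDR} shows that, apart from countably many $\lambda$, the mapping $P_\lambda f$ is in $W^{1,1}_{\loc}$ exactly when $\HH^{n-1}(\Sigma_\lambda)=0$. Lower bounds on the size of singular sets appear in \cite{ACS}, \cite{AC}. The closest precedent for the gain of integrability is the planar eikonal equation, whose Sobolev solutions have only vortex singularities \cite{JOP}, \cite{Ignat}; see also \cite{CC} for entire solutions with an $\HH^1$-null singular set. To our knowledge the integrality of the exponent in arbitrary dimension, its topological description and the law \eqref{e:law} are new.

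Section~\ref{s:basic} lists the tools. Section~\ref{s:main} proves the main theorem and the sharp bound. Section~\ref{s:final} treats spurious minimizers and prox-regularity, and closes with examples.

\textbf{Setup and notation:} Terms from variational analysis are those of \cite{RW}. From now on $f:\RR^n\to\overline\RR$ is proper, lsc and prox-bounded with threshold $\lambda_f$, and $0<\lambda<\lambda_f$. The regular and limiting subdifferentials are $\hat\partial f$ and $\partial f$. By $\dim F$ we mean the dimension of the affine hull of $F$, and $\pi_V$ is the orthogonal projection onto a subspace $V$. We write $|A|$ for Lebesgue measure, $\HH^k$ for Hausdorff measure, $\omega_k$ for the volume of the unit ball of $\RR^k$, and $\sigma_j(M)$ for the $j$th elementary symmetric function of the eigenvalues of $M$, with $\sigma_{n+1}=0$. Reduced \v Cech cohomology with integer coefficients is denoted by $\tilde H^j$. In statements about Sobolev spaces, $P_\lambda f$ is regarded as a single-valued map defined almost everywhere.

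\section{Basic definitions and preliminaries}\label{s:basic}
It is convenient to use the variables $\kappa=1/\lambda$ and $a=\kappa z$. For $\kappa>\kappa_f:=1/\lambda_f$ put
\[
g_\kappa=f+\tfrac\kappa2\|\cdot\|^2,\qquad \varphi_\kappa=g_\kappa^*,\qquad
Q_\kappa(a)=\operatorname*{argmax}_x\{\ip ax-g_\kappa(x)\}=P_\lambda f(\lambda a),
\]
and let $S_\kappa=\kappa\Sigma_\lambda$ and $\Gamma_\kappa(a)=\kappa\gamma_\lambda(\lambda a)$.

\begin{fact}\label{f:basic} \cite[Theorem 1.25, Example 10.32]{RW}.
The function $(a,\kappa)\mapsto\varphi_\kappa(a)$ is finite and convex. The mapping $(a,\kappa)\mapsto Q_\kappa(a)$ is outer semicontinuous and locally bounded, with nonempty compact values. Moreover $\partial\varphi_\kappa(a)=\conv Q_\kappa(a)$, so $S_\kappa$ is the set where $\varphi_\kappa$ is not differentiable.
\end{fact}

Expanding squares gives, for $t>0$ and $0<s<\kappa-\kappa_f$,
\begin{gather}
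x\in Q_\kappa(a)\ \Longrightarrow\ Q_{\kappa+t}(a+tx)=\{x\},\label{e:back}\\
\Gamma_\kappa(a)\ge s\iff x\in Q_{\kappa-s}(a-sx)\text{ for some }x.\label{e:forward}
\end{gather}
The sets $\{\Gamma_\kappa\ge s\}$ are closed. Adding the growth inequality at $z$ to the optimality inequality at $z'$ shows that, when $\gamma_\lambda(z)>0$,
\begin{equation}\label{e:calm}
\|x'-x\|\le\frac{2}{\gamma_\lambda(z)}\|z'-z\|\quad\text{for all }x\in P_\lambda f(z),\ x'\in P_\lambda f(z').
\end{equation}

\begin{fact}\label{f:sing} \cite{Alberti}.
If $\varphi$ is finite and convex on an open convex subset of $\RR^N$ and $1\le j\le N$, then the Borel set $\{\dim\partial\varphi\ge j\}$ has $\sigma$-finite $\HH^{N-j}$ measure.
\end{fact}

\begin{fact}\label{f:hess} (Hessian measures) \cite{CH1}, \cite{CH2}.
For a convex $\varphi:\RR^n\to\RR$ there are nonnegative Radon measures $\mu_0[\varphi],\dots,\mu_n[\varphi]$ such that
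\[
\big|\{a+tx\mid a\in A,\ x\in\partial\varphi(a)\}\big|=\sum_{j=0}^nt^j\mu_j[\varphi](A)
\]
for all Borel sets $A$ and all $t>0$. They have the following properties.
\begin{enumerate}[(i)]
\item If $\varphi^\nu\to\varphi$ locally uniformly, then $\int\eta\,d\mu_j[\varphi^\nu]\to\int\eta\,d\mu_j[\varphi]$ for all $\eta\in C_c(\RR^n)$.
\item If $\nabla\varphi$ is Lipschitz, then $\mu_j[\varphi]$ has Lebesgue density $\sigma_j(\nabla^2\varphi)$.
\item On the set $\{\dim\partial\varphi\ge j\}$, the measure $\mu_j[\varphi]$ has density $\HH^j(\partial\varphi(a))$ with respect to $\HH^{n-j}$.
\end{enumerate}
\end{fact}

\begin{fact}\label{f:top} \cite[Sections 6.6 and 6.9]{Spanier}.
\begin{enumerate}[(i)]
\item If $F\subseteq\RR^n$ is compact, every class in $\tilde H^j(F)$ extends to an open neighborhood of $F$.
\item (Vietoris--Begle). If every fiber of a continuous surjection between compact metric spaces has $\tilde H^j=0$ for all $j<m$, then the map induces isomorphisms on $\tilde H^j$ for all $j<m$.
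\end{enumerate}
\end{fact}

\begin{definition} (porosity).
A set $A\subseteq\RR$ is \emph{porous at} $\kappa\in A$ if $\limsup_{t\to0}\dist(\kappa+t,A)/|t|>0$. It is \emph{porous} if this holds at each of its points, and \emph{$\sigma$-porous} if it is a countable union of porous sets.
\end{definition}

For any set $A$, the points of $A$ at which $A$ is porous form a porous set. A $\sigma$-porous set is Lebesgue null and of first category, and its image under a diffeomorphism is again $\sigma$-porous.

\begin{definition} (prox-regularity and subsmoothness).
Let $f(\bar x)$ be finite. For $\delta>0$ let $T_\delta$ be the set of triples $(x,v,y)$ with $v\in\partial f(x)$ such that each of $\|x-\bar x\|$, $\|y-\bar x\|$, $\|v\|$ and $f(x)-f(\bar x)$ is less than $\delta$. The function $f$ is \emph{prox-regular at $\bar x$ for $0$} if $0\in\partial f(\bar x)$ and, for some $\delta,r>0$,
\[
f(y)\ge f(x)+\ip v{y-x}-\tfrac r2\|y-x\|^2\quad\text{on }T_\delta .
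\]
It is \emph{subsmooth at $\bar x$ for $0$} if for every $\eps>0$ there is $\delta>0$ with
\[
f(y)\ge f(x)+\ip v{y-x}-\eps\|y-x\|\quad\text{on }T_\delta .
\]
\end{definition}

The second notion localizes the subsmoothness of \cite{ADT} to a single subgradient. It holds for lower-$\mathcal C^1$ functions, by uniform continuity of the gradients in a max-representation. It holds for amenable functions $g\circ F$, where $g$ is convex and $F$ is $\mathcal C^1$, because there $v=\nabla F(x)^*u$ with $u\in\partial g(F(x))$, and the constraint qualification keeps $u$ bounded; see \cite[Section 10.F]{RW}.

\section{Analysis of multivalued proximal mappings}\label{s:main}
Fix an open ball $B\subseteq\RR^n$ and $m\in\{1,\dots,n\}$. We compare five conditions on $\kappa$.
\begin{enumerate}[leftmargin=4em]
\item[$(D_m)$] For every $a\in S_\kappa\cap B$, $\dim Q_\kappa(a)\ge m+1$.
\item[$(N_m)$] $\HH^{n-m}(S_\kappa\cap B)=0$.
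\item[$(W_m)$] $\nabla\varphi_\kappa\in W^{1,m}_{\loc}(B)$.
\item[$(A_m)$] $\tilde H^j(Q_\kappa(a))=0$ for all $a\in B$ and $j<m$.
\item[$(C_m)$] $\pi_VQ_\kappa(a)$ is convex for all $a\in B$ and all subspaces $V$ with $\dim V\le m$.
\end{enumerate}
We also use $(D_0)$, which always holds. Note that $(D_n)$ means $S_\kappa\cap B=\varnothing$. The first lemma collects the implications that involve a single $\kappa$.

\begin{lemma}\label{l:fixed}
Each of $(D_m)$ and $(W_m)$ implies $(N_m)$. Each of $(N_m)$ and $(A_m)$ implies $(C_m)$.
\end{lemma}

\begin{proof}
We drop the index $\kappa$. That $(D_m)$ implies $(N_m)$ follows from Fact~\ref{f:sing}.

Assume $(W_m)$. Then $r^{m-n}\int_{\|b-a\|<r}\|\nabla^2\varphi\|^m\,db\to0$ as $r\downarrow0$ for $\HH^{n-m}$-almost every $a\in B$; see \cite[Section 2.4.3]{EG}. At such a point, Poincar\'e's inequality shows that the mean oscillation of $y\mapsto\nabla\varphi(a+ry)$ on the unit ball tends to $0$. These maps converge boundedly, almost everywhere, to the gradient of the support function of $\partial\varphi(a)$. That support function is therefore linear, and $a\notin S$.

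To prove $(C_m)$ it suffices, given $a\in B$, $\dim V=m$ and $w\in\partial\varphi(a)$, to find $x\in Q(a)$ with $\pi_Vx=\pi_Vw$.

Assume $(N_m)$. Then $\pi_{V^\perp}(S\cap B)$ is $\HH^{n-m}$-null, so there are points $a^\nu\to a$ such that $a^\nu+V$ misses $S\cap B$. Let $v^\nu$ minimize $\varphi(a^\nu+v)-\ip wv+\frac12\|v\|^2$ over $V$. Comparing with $v=0$ and using $w\in\partial\varphi(a)$, we get
\[
\tfrac12\|v^\nu\|^2\le\varphi(a^\nu)-\varphi(a)-\ip w{a^\nu-a}\to0 .
\]
For large $\nu$ the set $Q(a^\nu+v^\nu)$ is thus a singleton $\{x^\nu\}$, and $\pi_V(x^\nu-w)=-v^\nu$. Any cluster point $x$ of $\{x^\nu\}$ is as required.

Assume $(A_m)$. Let $D\subseteq V$ be a closed ball centered at $0$ with $a+D\subseteq B$. On the compact set $Z=\{(v,x)\mid v\in D,\ x\in Q(a+v)\}$ define $\Psi(v,x)=\pi_V(x-w)+v$. Monotonicity of $\partial\varphi$ gives $\ip{\Psi(v,x)}v\ge\|v\|^2$. A zero of $\Psi$ therefore has $v=0$ and provides the required $x$. Suppose that there is none, and let $Z'$ be the part of $Z$ over the boundary sphere of $D$. As a map into $V\setminus\{0\}$, the restriction $\Psi|_{Z'}$ is homotopic to $(v,x)\mapsto v$, which is nonzero on $\tilde H^{m-1}$ by Fact~\ref{f:top}(ii). But $\Psi|_{Z'}$ extends to $Z$, and $\tilde H^{m-1}(Z)\cong\tilde H^{m-1}(D)=0$ by the same fact. This is a contradiction.
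\end{proof}

The next lemma passes $(C_m)$ to the subset of a value on which a linear or spherical function is largest. The idea of descending to such subsets is borrowed from the top-sets of \cite{Kuiper}.

\begin{lemma}\label{l:face}
Let $q(x)=\ip ux+\frac\theta2\|x\|^2$, where $u\in\RR^n$ and $\theta\in\{0,1\}$. Suppose that $(C_m)$ holds at $\kappa-\eps\theta$ for arbitrarily small $\eps>0$. Let $a\in B$, and let $F'$ be the set of maximizers of $q$ on $Q_\kappa(a)$. If $\dim F'\le m$, then $F'$ is convex.
\end{lemma}

\begin{proof}
Let $V$ be the subspace parallel to the affine hull of $F'$, let $w\in\conv F'$, and let $M$ be the value of $q$ on $F'$. For $v\in V$ put
\[
\Phi_\eps(v)=\varphi_{\kappa-\eps\theta}(a+\eps u+v)=\sup_x\{\ip{a+v}x+\eps q(x)-g_\kappa(x)\}.
\]
Testing with points of $F'$ and averaging gives
\begin{equation}\label{e:lower}
\Phi_\eps(v)\ge\varphi_\kappa(a)+\eps M+\ip vw .
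\end{equation}
Let $v_\eps$ minimize $\Phi_\eps(v)-\ip vw+\frac12\|v\|^2$ over $V$. Then $\frac12\|v_\eps\|^2\le\Phi_\eps(0)-\varphi_\kappa(a)-\eps M\to0$. For small $\eps$ as in the hypothesis, the optimality condition and $(C_m)$ give a point $x_\eps\in Q_{\kappa-\eps\theta}(a+\eps u+v_\eps)$ with $\pi_V(x_\eps-w)=-v_\eps$. Hence
\[
\Phi_\eps(v_\eps)\le\varphi_\kappa(a)+\eps q(x_\eps)+\ip{v_\eps}w-\|v_\eps\|^2,
\]
and \eqref{e:lower} yields $q(x_\eps)\ge M$. A cluster point $x$ of the $x_\eps$ lies in $F'$ and satisfies $\pi_Vx=\pi_Vw$. Since $x-w\in V$, we have $w=x\in F'$.
\end{proof}

With information at neighboring parameters we can close the circle of implications.

\begin{lemma}\label{l:near}
\begin{enumerate}[(i)]
\item If $(C_m)$ holds at $\kappa-\eps$ for arbitrarily small $\eps>0$, then $(D_m)$ holds at $\kappa$.
\item If $(N_m)$ holds at $\kappa+\eps$ for arbitrarily small $\eps>0$, then $(A_m)$ holds at $\kappa$.
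\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\in B$ and $F=Q_\kappa(a)$.

(i) Suppose that $1\le\dim F\le m$. Let $c$ be the center of the smallest closed ball containing $F$, and let $F'$ be the part of $F$ on the boundary of that ball. Minimality of the ball gives $c\in\conv F'$. By Lemma~\ref{l:face} with $u=-c$ and $\theta=1$, the set $F'$ is convex. So $c\in F'$, which is absurd.

(ii) Let $W$ be an open neighborhood of $F$. By Fact~\ref{f:top}(i) it suffices to show that $\tilde H^j(W)\to\tilde H^j(F)$ is zero for $j<m$. Choose $\delta>0$ so that $W$ contains the $2\delta$-neighborhood of $F$. Choose an open ball $B'\subseteq B$ around $a$, and then $\eps$ as in the hypothesis, so that $Q_{\kappa+\eps}(B')$ lies in the $\delta$-neighborhood of $F$ and $a+\eps F\subseteq B'$. The set
\[
O=\{b\in B'\mid\operatorname{diam}Q_{\kappa+\eps}(b)<\delta\}
\]
is open, and $\HH^{n-m}(B'\setminus O)=0$. Given a smooth map from a closed disc of dimension at most $m$ into $B'$, almost every small translate of it misses $B'\setminus O$, because the product of this set with the disc is $\HH^n$-null. So $O$ is $(m-1)$-connected, and $\tilde H^j(O)=0$ for $j<m$.

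Each point of $O$ has a neighborhood whose image under $Q_{\kappa+\eps}$ has diameter less than $\delta$. A partition of unity therefore gives a continuous map $\xi:O\to W$ with $\|\xi(b)-x\|<\delta$ for all $x\in Q_{\kappa+\eps}(b)$. By \eqref{e:back}, the map $x\mapsto a+\eps x$ sends $F$ into $O$, and $\|\xi(a+\eps x)-x\|<\delta$. Thus the inclusion $F\to W$ factors through $O$ up to homotopy.
\end{proof}

We now turn dimension into volume. The tool is a regularization of Lasry--Lions type \cite{LL}, which is used in \cite{CaCh} to follow singularities in time.

\begin{lemma}\label{l:volume}
Let $d\in\{1,\dots,n\}$, and let $I$ be the set of $s\in(0,\kappa-\kappa_f)$ such that $(D_{d-1})$ holds at $\kappa-s$. If $\inf I=0$, then for every $\eta\in C_c(B)$,
\[
\lim_{s\downarrow0,\ s\in I}\ s^{-d}\int_{\{\Gamma_\kappa<s\}}\eta\,da=\int_{\{\Gamma_\kappa=0\}}\eta\,d\mu_d[\varphi_\kappa].
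\]
If $(D_n)$ holds at $\kappa-s$ for arbitrarily small $s>0$, then $\Gamma_\kappa$ has a positive lower bound on each compact subset of $B$.
\end{lemma}

\begin{proof}
Let $\psi_s=e_s\varphi_{\kappa-s}$ and $G_s=\nabla\psi_s$. The function $\psi_s$ is convex, the map $G_s$ is $(1/s)$-Lipschitz, and
\begin{equation}\label{e:G}
w=G_s(a)\iff w\in\partial\varphi_{\kappa-s}(a-sw).
\end{equation}
Since $\|G_s(a)\|\le\dist(0,\partial\varphi_{\kappa-s}(a))$, the maps $G_s$ are locally bounded uniformly in small $s$. Hence $\psi_s\to\varphi_\kappa$ locally uniformly as $s\downarrow0$.

Let $K\subseteq B$ be compact, and let $s$ be so small that $b:=a-sG_s(a)\in B$ for all $a\in K$. Suppose that $a\in K$ and $\Gamma_\kappa(a)<s$. By \eqref{e:forward} and \eqref{e:G}, the set $Q_{\kappa-s}(b)$ is not a singleton. This is impossible under $(D_n)$, which proves the last assertion.

If $s\in I$, the convex set $b+s\,\partial\varphi_{\kappa-s}(b)$ contains $a$ and has dimension at least $d$. On it we have $G_s(c)=(c-b)/s$, by \eqref{e:G}. So if $G_s$ is differentiable at $a$, then $\nabla^2\psi_s(a)$ has the eigenvalue $1/s$ with multiplicity at least $d$. All its eigenvalues lie in $[0,1/s]$. Let $\beta$ be the $(d+1)$st largest, with $\beta=0$ if $d=n$. One term of $\sigma_d$ equals $s^{-d}$, every other term is at most $s^{1-d}\beta$, and $\sigma_{d+1}\ge s^{-d}\beta$. Therefore
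\begin{equation}\label{e:point}
s^{-d}\le\sigma_d(\nabla^2\psi_s)\le s^{-d}+\tbinom nd\,s\,\sigma_{d+1}(\nabla^2\psi_s)
\quad\text{a.e. on }K\cap\{\Gamma_\kappa<s\}.
\end{equation}

On the set $\{\Gamma_\kappa\ge s\}$ we have $\partial\varphi_\kappa=\{G_s\}$, by \eqref{e:back}, \eqref{e:forward} and \eqref{e:G}. The defining formula in Fact~\ref{f:hess} shows that $\mu_d[\psi_s]$ and $\mu_d[\varphi_\kappa]$ agree on this set. Thus
\[
\int_{\{\Gamma_\kappa<s\}}\eta\,\sigma_d(\nabla^2\psi_s)\,da
=\int\eta\,d\mu_d[\psi_s]-\int_{\{\Gamma_\kappa\ge s\}}\eta\,d\mu_d[\varphi_\kappa],
\]
and the right side tends to $\int_{\{\Gamma_\kappa=0\}}\eta\,d\mu_d[\varphi_\kappa]$ by Fact~\ref{f:hess}(i). By the same fact, $\int_K\sigma_{d+1}(\nabla^2\psi_s)$ stays bounded. Now apply \eqref{e:point} with $K=\operatorname{supp}\eta$.
\end{proof}

Two further properties hold outside a countable set of parameters. The proof of the first follows the idea behind the SBV theorem \cite{AD}, \cite{BDR}.

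\begin{lemma}\label{l:count}
For all but countably many $\kappa$, the following hold for every $j\in\{1,\dots,n\}$.
\begin{enumerate}[(i)]
\item $\mu_j[\varphi_\kappa](\{\Gamma_\kappa=0\}\setminus S_\kappa)=0$.
\item For $\HH^{n-j}$-almost every $a$, the set $\{(x,-\frac12\|x\|^2)\mid x\in Q_\kappa(a)\}$ has dimension at most $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix an integer $k>\kappa_f$, let $\kappa<k$ and put $t=k-\kappa$. If $Q_\kappa(a)=\{x\}$, then passing from $(a,\kappa)$ to $(a+tx,k)$ adds $\frac t2\|\cdot-x\|^2$ and a constant to the function being minimized. So $\Gamma_k(a+tx)=t+\Gamma_\kappa(a)$. By Fact~\ref{f:hess},
\[
t^j\mu_j[\varphi_\kappa](\{\Gamma_\kappa=0\}\setminus S_\kappa)\le|\{\Gamma_k=t\}| .
\]
Only countably many level sets of $\Gamma_k$ have positive measure.

(ii) The points in question are subgradients of the convex function $(a,\kappa)\mapsto\varphi_\kappa(a)$. By Fact~\ref{f:sing} with $N=n+1$, the pairs $(a,\kappa)$ where its subdifferential has dimension at least $j+1$ form a Borel set of $\sigma$-finite $\HH^{n-j}$ measure. Only countably many $\kappa$-slices of that set have positive measure.
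\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $f:\RR^n\to\overline\RR$ be proper, lsc and prox-bounded. There is a $\sigma$-porous set $\Lambda\subseteq(0,\lambda_f)$ such that the following hold for every $\lambda\in(0,\lambda_f)\setminus\Lambda$ and every open set $U\subseteq\RR^n$.

If $\Sigma_\lambda\cap U=\varnothing$, then $P_\lambda f$ is locally Lipschitz on $U$. Otherwise, let
\[
d=\min\{\dim P_\lambda f(z)\mid z\in\Sigma_\lambda\cap U\}\in\{1,\dots,n\}.
\]
\begin{enumerate}[(a)]
\item For $1\le p\le\infty$, $P_\lambda f\in W^{1,p}_{\loc}(U)$ if and only if $p<d$.
\item The set $\Sigma_\lambda\cap U$ has positive and $\sigma$-finite $\HH^{n-d}$ measure. For $\HH^{n-d}$-almost every $z$ in it, $P_\lambda f(z)$ is a round $(d-1)$-sphere of some radius $\rho(z)>0$.
\item The least $j$ such that $\tilde H^j(P_\lambda f(z))\ne0$ for some $z\in U$ is $d-1$.
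\item The limit formula \eqref{e:law} holds, and its right side is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B$ range over the open balls with rational center and radius. Let $C(B,m)$ and $D(B,m)$ be the sets of $\kappa$ at which $(C_m)$ and $(D_m)$ hold on $B$. For each $B$ and $m$, discard the points of $C(B,m)$ that are isolated from the left in $C(B,m)$; there are countably many. Discard also the points of $D(B,m)$ at which $D(B,m)$ is porous, and the exceptions in Lemma~\ref{l:count}. Let $\Lambda$ consist of the reciprocals of the discarded points. It is $\sigma$-porous.

Fix $\kappa=1/\lambda$ with $\lambda\notin\Lambda$, and consider the rational balls $B\subseteq\kappa U$. If $\Sigma_\lambda\cap U=\varnothing$, then $\kappa\in D(B,n)$, so $\kappa-s\in D(B,n)$ for arbitrarily small $s>0$. Lemma~\ref{l:volume} and \eqref{e:calm} give local Lipschitz continuity. In the remaining case $\kappa\in D(B,d-1)$, and hence
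\begin{equation}\label{e:dense}
\dist\big(\kappa+t,\,D(B,d-1)\big)=o(|t|)\quad\text{as }t\to0 .
\end{equation}

(b) The measure is $\sigma$-finite by Fact~\ref{f:sing}. If it were zero, Lemma~\ref{l:fixed} would give $\kappa\in C(B,d)$ for each of our balls. Since $\kappa$ was not discarded, Lemma~\ref{l:near}(i) would give $(D_d)$ on each of them, contrary to the definition of $d$.

By Lemma~\ref{l:count}(ii), for $\HH^{n-d}$-almost every $a\in S_\kappa\cap B$, both $F=Q_\kappa(a)$ and its lift to the paraboloid have dimension exactly $d$. Then $\|x\|^2$ agrees on $F$ with an affine function, so $F$ lies on a round $(d-1)$-sphere in its affine hull. A proper exposed face of $\conv F$ has the form $\conv F'$, where $F'$ is the set of maximizers on $F$ of a linear function and $\dim F'\le d-1$. If $d=1$, then $F'$ is a point. If $d\ge2$, then $F'$ is convex by Lemmas~\ref{l:fixed} and~\ref{l:face} with $m=d-1$ and $\theta=0$. As it lies on a sphere, it is again a point. So the relative boundary of $\conv F$ lies in $F$. Every ray in the affine hull that starts in the relative interior of $\conv F$ therefore meets the sphere at a point of $F$. Hence $F$ is the whole sphere.

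(c) For $d\ge2$, \eqref{e:dense} and Lemmas~\ref{l:fixed} and~\ref{l:near}(ii) give $(A_{d-1})$. By (b), some value has $\tilde H^{d-1}\ne0$.

(d) By a partition of unity, it suffices to treat a function $\eta\ge0$ of the variable $a$ with compact support in one ball $B$. By \eqref{e:dense}, every small $s>0$ lies between two elements of the set $I$ of Lemma~\ref{l:volume} whose ratio tends to $1$ as $s\downarrow0$. Since $\int_{\{\Gamma_\kappa<s\}}\eta$ is monotone in $s$, the limit in that lemma holds without the restriction $s\in I$. We have $S_\kappa\subseteq\{\Gamma_\kappa=0\}$. By Lemma~\ref{l:count}(i), Fact~\ref{f:hess}(iii) and (b), the limit equals
\[
\int_{S_\kappa}\eta\,d\mu_d[\varphi_\kappa]=\omega_d\int_{S_\kappa}\eta(a)\,\rho(\lambda a)^d\,d\HH^{n-d}(a),
\]
which is finite. Under the substitution $a=\kappa z$, $s=\kappa t$, both sides acquire the factor $\kappa^{n-d}$, and we obtain \eqref{e:law}.

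(a) By (d), $|K\cap\{\gamma_\lambda<t\}|=O(t^d)$ for compact $K\subseteq U$. So $1/\gamma_\lambda\in L^p_{\loc}(U)$ for $p<d$. By \eqref{e:calm}, all difference quotients of $P_\lambda f$ are bounded by $2/\gamma_\lambda$. This gives $P_\lambda f\in W^{1,p}_{\loc}(U)$ for $1<p<d$, and hence also for $p=1$ when $d\ge2$. If $P_\lambda f\in W^{1,d}_{\loc}(U)$, then Lemma~\ref{l:fixed} gives $(N_d)$ on each ball, which contradicts (b).
\end{proof}

When a hypothesis is available throughout an interval of parameters, no exceptions occur.

\begin{corollary}\label{c:interval}
Let $J\subseteq(0,\lambda_f)$ be an open interval, let $U$ be open and let $m\in\{1,\dots,n\}$. Suppose that for a dense set of $\lambda\in J$ at least one of the following holds:
\begin{enumerate}[(i)]
\item $P_\lambda f\in W^{1,m}_{\loc}(U)$;
\item $\HH^{n-m}(\Sigma_\lambda\cap U)=0$;
\item $\tilde H^j(P_\lambda f(z))=0$ for all $z\in U$ and $j<m$.
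\end{enumerate}
Then for every $\lambda\in J$ all three hold, and $P_\lambda f\in W^{1,p}_{\loc}(U)$ for all $p<m+1$. If $m=n$, then $P_\lambda f$ is locally Lipschitz on $U$.
\end{corollary}

\begin{proof}
Let $1/\kappa\in J$, and let $B$ be a ball whose closure lies in $\kappa U$. By Lemma~\ref{l:fixed}, $(C_m)$ holds on $B$ for a dense set of parameters near $\kappa$. By Lemmas~\ref{l:near} and~\ref{l:fixed}, $(D_m)$, $(N_m)$ and $(A_m)$ hold for all parameters near $\kappa$. Apply Lemma~\ref{l:volume}, with $d=m+1$ if $m<n$, and use \eqref{e:calm} as in the proof of Theorem~\ref{t:main}(a).
\end{proof}

For bounded domains, \eqref{e:law} has a counterpart that holds for each fixed $t$. Recall that the intrinsic volumes $V_j(K)$ of a compact convex set $K$ are defined by Steiner's formula: the $r$-neighborhood of $K$ has volume $\sum_j\omega_{n-j}r^{n-j}V_j(K)$. They do not depend on the ambient dimension.

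\begin{theorem}\label{t:bound}
Suppose that $K=\operatorname{cl}\conv\dom f$ is bounded. Let $\lambda>0$, $0<t<1$ and $d\in\{1,\dots,n\}$. Assume that each value of $P_{\lambda/(1-t)}f$ is a point or has dimension at least $d$, as is always the case for $d=1$. Then every ball $B_r$ of radius $r$ satisfies
\[
|B_r\cap\{\gamma_\lambda<t\}|\le\omega_{n-d}\,r^{n-d}\,V_d(K)\,t^d .
\]
If $Z$ is a Gaussian vector with any mean and covariance $\tau^2I$, then
\[
\operatorname{Prob}\big(\gamma_\lambda(Z)<t\big)\le V_d(K)\Big(\frac{t}{\sqrt{2\pi}\,\tau}\Big)^d .
\]
\end{theorem}

\begin{proof}
Here $\lambda_f=\infty$. Put $s=\kappa t$ and $R=\kappa r$, and let $\psi_s$ be as in the proof of Lemma~\ref{l:volume}. The first inequality in \eqref{e:point} now holds almost everywhere on $\{\Gamma_\kappa<s\}$. For the first bound it therefore suffices to prove
\begin{equation}\label{e:mixed}
\int_{\kappa B_r}\sigma_d(\nabla^2\psi_s)\le\omega_{n-d}R^{n-d}V_d(K).
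\end{equation}
Let $a_0$ be the center of $\kappa B_r$, and let $q(a)=\max_{\|y\|\le R}\{\ip{a-a_0}y-\frac12\|y\|^2\}$. This convex function has a Lipschitz gradient, and $\nabla^2q=I$ inside $\kappa B_r$. The closure of $\dom\psi_s^*$ is $K$. So for $\alpha>0$ the range of $\nabla(q+\alpha\psi_s)$ agrees up to a null set with the $R$-neighborhood of $\alpha K$. Almost every point of the range has a single preimage, because the conjugate function is differentiable almost everywhere on its domain. The area formula gives
\[
\int_{\RR^n}\det(\nabla^2q+\alpha\nabla^2\psi_s)=\sum_{j=0}^n\omega_{n-j}R^{n-j}V_j(K)\,\alpha^j .
\]
The integrand is a polynomial in $\alpha$ with nonnegative coefficients, since both matrices are positive semidefinite. On $\kappa B_r$ the coefficient of $\alpha^d$ is $\sigma_d(\nabla^2\psi_s)$. Comparing coefficients proves \eqref{e:mixed}.

The Gaussian density is a superposition of indicator functions of balls centered at the mean, and $\omega_{n-d}r^{n-d}$ is the measure of a central $(n-d)$-dimensional section of $B_r$. So the probability is at most $V_d(K)t^d$ times the integral of the density over an $(n-d)$-plane through the mean. That integral is $(2\pi\tau^2)^{-d/2}$.
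\end{proof}

\section{Sobolev proximal mappings exclude spurious minimizers and detect prox-regularity}\label{s:final}
Both ends of the scale have a meaning in optimization. We begin with $m=1$. Local minimizers are understood to have finite value.

\begin{theorem}\label{t:spurious}
Let $0<\lambda_0\le\lambda_f$. The following are equivalent.
\begin{enumerate}[(a)]
\item For all $\lambda<\lambda_0$ and all $z$, every local minimizer of \eqref{e:sub} is a global minimizer.
\item For all $\lambda<\lambda_0$ and all $z$, the set $P_\lambda f(z)$ is connected.
\item $P_\lambda f\in W^{1,1}_{\loc}(\RR^n)$ for a dense set of $\lambda\in(0,\lambda_0)$.
\item $P_\lambda f\in W^{1,p}_{\loc}(\RR^n)$ for all $\lambda<\lambda_0$ and all $1\le p<2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (b), (c) and (d) are equivalent by Corollary~\ref{c:interval}. The equivalence of (a) and (b) is the counterpart for functions of a classical fact about projections \cite{Vlasov}. Write $h=g_\kappa-\ip a\cdot$, where $1/\kappa<\lambda_0$. Given $x$ and $t\ge0$, put $h_t=h+\frac t2\|\cdot-x\|^2$. Up to a constant this is again an objective of the form \eqref{e:sub}, and its set of minimizers is $Q_{\kappa+t}(a+tx)$.

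Assume (b), and let $x$ minimize $h$ on a neighborhood $W$ of $x$. Since $h$ is bounded below, the numbers $t\ge0$ for which $x$ minimizes $h_t$ globally form a half-line $[t_0,\infty)$. Suppose that $t_0>0$. Then $x$ is isolated among the minimizers of $h_{t_0}$, so it is the only one by (b). By Fact~\ref{f:basic}, for $t$ slightly smaller than $t_0$ the minimizers of $h_t$ lie in $W$, and hence equal $x$. This contradicts the choice of $t_0$. So $t_0=0$, which proves (a).

Now suppose that $Q_\kappa(a)$ is the union of disjoint nonempty compact sets $F_1$ and $F_2$. Take $x\in F_1$ and a compact neighborhood $W$ of $F_2$ that misses $F_1$. The minimum of $h$ on the boundary of $W$ exceeds $\min h$. So for small $t>0$ the minimum of $h_t$ over $W$ is attained in the interior. This local minimizer is not global, by \eqref{e:back}.
\end{proof}

Weak differentiability is the hypothesis of Stein's unbiased risk estimate; see \cite{Hansen} for the discontinuous case of reduced rank estimators. Theorem~\ref{t:spurious} says which penalties satisfy it for all $\lambda<\lambda_0$.

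At the other end, $m=n$, a single $\lambda$ suffices, and we obtain an exact converse of Fact~\ref{f:PR}.

\begin{theorem}\label{t:converse}
Let $f(\bar x)$ be finite. Then $f$ is prox-regular at $\bar x$ for $0$ if and only if both of the following hold:
\begin{enumerate}[(i)]
\item $f$ is subsmooth at $\bar x$ for $0$;
\item for some $\lambda\in(0,\lambda_f)$ we have $\bar x\in P_\lambda f(\bar x)$, and on some neighborhood of $\bar x$ the mapping $P_\lambda f$ belongs to $W^{1,n}$ or has acyclic values.
\end{enumerate}
In particular, for amenable or lower-$\mathcal C^1$ functions, the conclusion of Fact~\ref{f:PR} for one $\lambda\in(0,\lambda_f)$ implies prox-regularity at $\bar x$ for $0$.
\end{theorem}

\begin{proof}
Prox-regularity implies (i) directly, and (ii) by Fact~\ref{f:PR}. For the converse, translate so that $\bar x=0$. Then $0\in Q_\kappa(0)$, so $0\in\partial f(0)$. By Lemma~\ref{l:fixed} with $m=n$, the values of $Q_\kappa$ near $0$ are convex. For each $a$ there is a point $y$ with $y\in\partial\varphi_\kappa(a-y)$, and $\|y\|\le\|a\|$ by monotonicity. For small $a$ it follows that $y\in Q_\kappa(a-y)$, so $Q_{\kappa+1}(a)=\{y\}$ by \eqref{e:back}. Replace $\kappa$ by $\kappa+1$ and drop it from the notation. Then $Q=\nabla\varphi$ is single-valued and continuous on a ball $\|a\|<4\eps$, and $Q(0)=0$.

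Take $\delta$ from (i) for this $\eps$. Let $v\in\hat\partial f(x)$, where $\|x\|$, $\|v\|$ and $f(x)-f(0)$ are less than $\delta'$, and put $w=v+\kappa x\in\hat\partial g(x)$. We fix $\delta'\le\delta$ so small that always $\|w\|<\eps$ and $\|x\|+\|Q(w)-x\|<\delta$. We claim that $x=Q(w)$.

For $0<r\le2\eps$, let $u_r$ minimize $\varphi-\ip\cdot x$ over the closed ball of radius $r$ around $w$, and let $y_r=Q(u_r)$. If $y_r\ne x$, the optimality condition gives $u_r=w-r(y_r-x)/\|y_r-x\|$. Since $y_r$ minimizes $g-\ip{u_r}\cdot$, we then have
\begin{equation}\label{e:drop}
g(y_r)\le g(x)+\ip w{y_r-x}-r\|y_r-x\| .
\end{equation}
Monotonicity gives $\ip{y_r-Q(w)}{y_r-x}\le0$. Hence $\|y_r-x\|\le\|Q(w)-x\|$, and so $\|y_r\|<\delta$. For $r=2\eps$, inequality \eqref{e:drop} now contradicts (i). Therefore $y_{2\eps}=x$.

It follows that the closed set $M=\operatorname{argmin}(\varphi-\ip\cdot x)$ lies at distance $r_0\le2\eps$ from $w$. Suppose that $r_0>0$. For $r<r_0$ we have $y_r\ne x$. As $r\uparrow r_0$, every cluster point of $u_r$ lies in $M$, so $y_r\to x$. Then \eqref{e:drop} contradicts $w\in\hat\partial g(x)$. Hence $w\in M$, which proves the claim.

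The claim says that $f(y)\ge f(x)+\ip v{y-x}-\frac\kappa2\|y-x\|^2$ for all $y$. This inequality passes to limiting subgradients, so it holds on $T_{\delta'}$.
\end{proof}

The counterexamples in \cite[Section 4]{JW} satisfy (ii), so it is (i) that they lack. The examples below show that our results cannot be improved in the obvious ways.

\begin{example} (every exponent occurs).
For the indicator function of a nonempty closed set $C$, both $P_\lambda f=P_C$ and $\gamma_\lambda$ are independent of $\lambda$. So Theorem~\ref{t:main} applies to every metric projection, with no exceptions. Let $C$ be the sphere of radius $\rho$ centered at $0$ in $\RR^d\times\{0\}\subseteq\RR^n$, and write $z=(z',z'')$. The only multiple value is $C$ itself, so the exponent is $d$. Here $\gamma_\lambda(z)=\|z'\|/\rho$ and $V_d(\conv C)=\omega_d\rho^d$. For balls and Gaussians centered at $0$, both bounds of Theorem~\ref{t:bound} are asymptotically equalities as $t\downarrow0$.

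Next, remove from $\RR^n$ a sequence of open balls with disjoint closures that shrink to a point $\bar x$ outside all of them. The projection onto the remaining set has $d=n$ on every neighborhood of $\bar x$. It lies in $W^{1,p}_{\loc}$ for all $p<n$, yet multivalued points accumulate at $\bar x$.
\end{example}

\begin{example} (low rank approximation).
Let $C$ be the set of matrices of a fixed size and of rank at most $k$, where $k$ is positive and less than the full rank, and use the Frobenius norm. By the Eckart--Young theorem, each multiple value of $P_C$ is an affine copy of the set of orthogonal projections of rank $j$ in dimension $l$, for some $0<j<l$, and the case $l=2$ occurs. This set has affine dimension $l(l+1)/2-1$ for real matrices and $l^2-1$ for complex ones. So $P_C\in W^{1,p}_{\loc}$ exactly when $p<2$ in the real case, and exactly when $p<3$ in the complex case.
\end{example}

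\begin{example} (exceptional parameters exist).
Let $f(x)=|x|^r/r-x^2/2$ on $\RR$, with $r>2$. Then $P_1f(z)=\operatorname{sign}(z)|z|^{1/(r-1)}$. This map is single-valued, and it belongs to $W^{1,p}_{\loc}$ exactly when $p<(r-1)/(r-2)$. So at an exceptional $\lambda$ the critical exponent can be any number in $(1,\infty)$.
\end{example}

\begin{example} (Clarke regularity cannot replace subsmoothness).
We use a parabolic scaling in the manner of an example of Hare and Lewis \cite{HL}. Let $\theta(t)=\int_0^t\min\{1,|r-1|\}\,dr$, and define on $\RR^2$
\[
f(x,y)=x^2\,\theta(|y|/x^2)\quad\text{for }x\ne0,\qquad f(0,y)=|y| .
\]
This function is semialgebraic and continuous. For $y\ne0$ it is $\mathcal C^1$, with $|\partial_yf|\le1$ and $|\partial_xf|\le2|x|$, so it is locally Lipschitz. Near a point $(x,0)$ with $x\ne0$ it is a $\mathcal C^1$ function of $(x,|y|)$ that increases with $|y|$. At the origin, $0\le|y|-f\le x^2$ gives $\hat\partial f(0)=\partial f(0)=\{0\}\times[-1,1]$. Thus $f$ is Clarke regular everywhere.

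Since $f\ge|y|/3$ and $f(x,0)=0$, we have $P_\lambda f(z)=\{(z_1,0)\}$ whenever $|z_2|<\lambda/3$. On the other hand, $f(x,x^2)=x^2/2$ and $\nabla f(x,x^2)=(x,0)$ for $x\ne0$. Prox-regularity at $0$ for $0$, tested at the point $(x,0)$, would give $0\ge x^2/2-rx^4/2$ for all small $x$, which is false.
\end{example}

\end{document}
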